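# Dual Averaging Follows the Regularization Path and Finds the Nearest Global Minimizer in Nonconvex Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth non-convex functions, dual averaging (DA) is known to reduce the gradient norm about as fast as gradient descent. We show that it also selects among solutions in a way that gradient descent does not. We use the standard $1/\sqrt t$ step sizes and exact gradients, except for an arbitrarily small perturbation of the first one. For every real-analytic objective and almost every initialization $x_1$, each bounded run converges at a polynomial rate. For almost every perturbation, a stable run converges to the endpoint of a path of strict local minimizers of $f+\frac\gamma2\|\cdot-x_1\|^2$ as $\gamma\to0$. The set of solutions may have arbitrary singularities. For wide matrix factorization, it follows that DA with small enough steps finds the global minimizer nearest to its initialization whenever gradient flow finds any global minimizer. For square or wider factors, small initialization yields a solution of nearly minimal nuclear norm. Thus the conclusion of the implicit regularization conjecture of Gunasekar et al., which is false for gradient flow, holds for DA from almost every initialization. This covers every rectangular matrix completion problem, with no condition on the observed entries.

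## 1 Introduction

Gradient descent (GD) and *Dual Averaging* (DA) differ only in where they place the step size. Given gradients $g_1,g_2,\dots$, they compute
$$
x^{\rm GD}_{t+1}=x_1-\sum_{i=1}^t\eta_ig_i,\qquad x^{\rm DA}_{t+1}=x_1-\eta_t\sum_{i=1}^tg_i .
$$
Jelassi and Defazio (2020) found that variants of DA compete well with stochastic GD in deep learning. Liu et al. (2025) then proved that, on smooth non-convex functions, DA attains the rate of stochastic GD up to a logarithm. Their result leaves open whether the different weighting has any benefit.

One might look for a benefit in the rate, but tuned stochastic GD is already optimal in the worst case (Arjevani et al., 2023). We look at the limit instead. An overparameterized model has many global minimizers, and the algorithm decides which one is returned. For linear least squares, GD returns the one nearest to $x_1$. Gunasekar et al. (2017) conjectured a non-convex analogue: on a factorization $X=UU^\top$, gradient flow from a vanishing initialization should minimize $\|U\|_F^2=\|X\|_*$ among all solutions. Li, Luo and Lyu (2021) disproved this.

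Hence we ask whether DA, run on the same unregularized objective, has the selection property that GD loses.

**Our contribution.** We first characterize the limit of DA on arbitrary real-analytic functions (Theorem 4.3). The iterates settle on a single branch of the Tikhonov regularization path, and almost surely this branch consists of strict local minimizers. Next, we prove that the iterates stay bounded for small steps whenever gradient flow converges to a global minimizer (Lemma 5.1). If the regularized objectives also have no spurious local minima, DA converges to the nearest global minimizer (Theorem 5.2). Finally, we apply these results to matrix factorization and obtain (Theorem 6.2)
$$
\sqrt{\|X_\infty\|_*}\le\min\big\{\sqrt{\|X\|_*}:X\succeq0,\ \mathcal A(X)=y\big\}+2\|U_1\|_F .
$$
This needs neither commuting measurements, nor restricted isometry, nor generic labels.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 gives the setting. Section 4 identifies the limit of DA. Section 5 proves stability and the selection of the nearest minimizer. Section 6 treats matrix factorization. Proofs omitted from these sections are in the Appendix.

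## 2 Related work

DA is due to Nesterov (2009), and Xiao (2010) developed its stochastic version. Jelassi and Defazio (2020) observed that DA is GD on objectives with a vanishing quadratic penalty. Liu et al. (2025) used this observation to bound the average squared gradient norm on non-convex functions. It is our starting point too. With constraints, methods of this family can fail to converge (Anagnostides et al., 2026). We consider only unconstrained problems.

For convex problems, a slowly vanishing quadratic penalty selects the solution nearest to its center (Halpern, 1967; Cominetti et al., 2008; Kassing et al., 2025). The closest non-convex result we know is that of Boursier et al. (2025). They study gradient flow with a fixed small weight decay, assuming that the minimizers form a manifold with a Hessian that is non-degenerate in the normal directions. As the decay tends to zero, they obtain critical points of the norm on that manifold.

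GD converges along bounded runs on analytic functions (Absil et al., 2005) and almost surely avoids strict saddles (Lee et al., 2016). Neither fact distinguishes between global minimizers. Our use of a generic center is inspired by Drusvyatskiy et al. (2016), who show that generic linear perturbations of a semialgebraic problem have finitely many well-behaved critical points. We need estimates of this kind that remain uniform as the penalty vanishes.

Gunasekar et al. (2017) proved their conjecture for commuting measurements and scaled identity initialization. Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) proved low-rank recovery by early-stopped GD under restricted isometry. The counterexample of Li, Luo and Lyu (2021) is a $4\times4$ completion problem. In Section 6 we reuse the rank-deficiency argument of Journée et al. (2010) and the imbalance argument of Min et al. (2021).

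## 3 Problem Set-up

We minimize $f:\mathbb R^d\to\mathbb R$ with the update
$$
x_{t+1}=x_1-\eta_t\Big(\xi+\sum_{i=1}^t\nabla f(x_i)\Big),\qquad \eta_t=\frac1{\beta+\alpha\sqrt t},\qquad\alpha,\beta>0. \tag{1}
$$
The step sizes have the form used by Liu et al. (2025). The vector $\xi$ is an error in the first gradient. It serves only to break symmetries and may be arbitrarily small. Norms of vectors are Euclidean, and "almost every" refers to Lebesgue measure.

We call a run *stable* if it is bounded and $\|\nabla^2f(x_t)\|_{\rm op}\le\beta$ for all $t$. Each result states which of the following assumptions it uses.

**Assumption 1 (Analyticity).** The function $f$ is real-analytic.

This includes polynomials and the square loss of networks with analytic activations.

**Assumption 2 (Gradient flow succeeds).** The solution of $\dot x=-\nabla f(x)$ started at $x_1$ converges to a global minimizer of $f$.

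**Assumption 3 (No spurious regularized minima).** For all $b\in\mathbb R^d$ and $\gamma>0$, every local minimizer of $f+\frac\gamma2\|\cdot-b\|^2$ is a global minimizer of that function.

Section 4 uses only Assumption 1. In Section 6 we verify the other two for factorized models.

## 4 The limit of dual averaging on analytic functions

In this section we prove that the iterates converge and describe their limit.

**Dual averaging as GD on regularized functions.** We start from a known identity.

**Proposition 4.1 (Jelassi and Defazio, 2020).** Let $\gamma_t=\eta_t^{-1}-\eta_{t-1}^{-1}=\alpha(\sqrt t-\sqrt{t-1})$ and $f_t=f+\frac{\gamma_t}2\|\cdot-x_1\|^2$. Then $x_{t+1}=x_t-\eta_t\nabla f_t(x_t)$ for $t\ge2$.

Indeed, (1) gives $(x_{t+1}-x_1)/\eta_t=(x_t-x_1)/\eta_{t-1}-\nabla f(x_t)$. To keep the penalty visible as it vanishes, we divide by its weight. Define
$$
\Phi_\gamma(x)=\frac{f(x)}\gamma+\frac12\|x-x_1\|^2,\qquad\Psi_\gamma(x)=x+\frac{\nabla f(x)}\gamma ,
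$$
so that $\nabla\Phi_\gamma=\Psi_\gamma-x_1$. The update becomes
$$
x_{t+1}=x_t-s_tz_t,\qquad z_t=\nabla\Phi_{\gamma_t}(x_t),\qquad s_t=\eta_t\gamma_t\sim\frac1{2t}. \tag{2}
$$

**Main Challenges.** The relative change of $\gamma_t$ in one step is also about $s_t$. The landscape therefore moves on the same time scale as the iterate, and DA does not let us slow it down. Near a singular point of the solution set, several critical points of $\Phi_\gamma$ can merge as $\gamma\to0$, with Hessian eigenvalues on many scales between $1$ and $1/\gamma$. The moving landscape could then pass the iterate from one saddle to another forever. Such singular points cannot be assumed away. When a rank-$r$ matrix of size $n\times n$ is measured $m>nr$ times, the measurement Jacobian is rank deficient at every factorization of that matrix.

We overcome this by using the genericity of $x_1$. The next lemma describes the solutions of $\Psi_\gamma(x)=b$ for $b$ near $x_1$, with constants that do not depend on $\gamma$. Write $\mathcal B_K=\{x:\|x\|<K\}$ and $\partial=-\gamma\,\frac{\partial}{\partial\gamma}$.

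**Lemma 4.2.** Under Assumption 1 there is a null set $\mathcal N$, depending only on $f$, with the following property. For $a\notin\mathcal N$ and $K\in\mathbb N$ there are an open ball $V$ centered at $a$, constants $\bar\gamma>0$, $C_0\ge1$, $\nu\in(0,1]$, and analytic maps $R_1,\dots,R_J:V\times(0,\bar\gamma)\to\mathcal B_K$. The points $R_j(b,\gamma)$ are distinct, and they are all the solutions of $\Psi_\gamma(x)=b$ in $\mathcal B_K$. Their Jacobians are
$$B_j:=D_bR_j=\big(I+\nabla^2f(R_j)/\gamma\big)^{-1}.$$
Moreover:

(i) $\|B_j\|\le C_0$ and $\|\partial R_j\|+\|\partial B_j\|+\|\partial^2R_j\|\le C_0\gamma^\nu$.

(ii) Let $h=b'-b$ and $w=R_j(b',\gamma)-R_j(b,\gamma)$. For every $b''\in[b,b']$,
$$\|w-B_j(b'',\gamma)h\|\le C_0\|h\|\,\|w\|.$$

(iii) The values $v_j=f(R_j)/\gamma+\frac12\|R_j-b\|^2$ satisfy $v_l-v_j\ge\|R_l-R_j\|/C_0$ whenever $l>j$.

Taylor's theorem would bound the error in (ii) by $C\|h\|^2$. The bound by $\|h\|\|w\|$ remains informative in directions where $B_j$ is tiny.

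**Theorem 4.3.** Suppose Assumption 1 holds. Let $x_1\notin\mathcal N$ and $\alpha,\beta>0$.

(a) Every bounded run of (1) converges. For some $c>0$, its limit $x_\infty$ satisfies
$$
\|x_t-x_\infty\|=O(t^{-c}),\qquad\nabla f(x_t)=\frac\alpha{2\sqrt t}\big(x_1-x_\infty+O(t^{-c})\big).
$$
Furthermore, $x_\infty=\lim_{\gamma\downarrow0}x(\gamma)$ for an analytic curve $x(\gamma)$ of non-degenerate critical points of $\Phi_\gamma$.

(b) For almost every $\xi$, if the run is stable, the curve can be taken to satisfy $\nabla^2\Phi_\gamma(x(\gamma))\succ0$. In particular, $x(\gamma)$ is a strict local minimizer of $f+\frac\gamma2\|\cdot-x_1\|^2$.

*Proof sketch.* The full proof is in Appendix A.1. The Łojasiewicz inequality gives $\sum_ts_t\|z_t\|^2<\infty$. Whenever $z_t$ is small, $x_t=R_j(x_1+z_t,\gamma_t)$ for some index $j$. Using (ii) and (iii), we show that every late excursion of $\|z_t\|$ away from zero strictly lowers this index. There can be only finitely many such excursions, so $z_t\to0$ and the run stays on one branch. We then compare two runs on the same branch and show that they separate if their difference has sufficiently negative curvature. By the Lebesgue density theorem, a branch of saddles therefore retains only a null set of runs. ∎

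**Remark 4.4 (Comparison with Boursier et al., 2025).** Their conclusion is first-order stationarity of the norm on a non-degenerate manifold, in a limit taken over many runs of a continuous flow. Theorem 4.3 concerns one discrete run and allows any singularity. It also gives a second-order conclusion, which is what leads to global optimality below.

## 5 Selection of the nearest global minimizer

Theorem 4.3 assumes boundedness, but overparameterized objectives often have unbounded sublevel sets. The next lemma shows that DA inherits stability from gradient flow.

**Lemma 5.1.** Suppose Assumptions 1 and 2 hold. For each $\alpha>0$ there is $\beta_0$ such that the run is stable for all $\beta\ge\beta_0$ and $\|\xi\|\le1$.

The proof is in Appendix A.2.

**Theorem 5.2.** Suppose Assumptions 1–3 hold and $x_1\notin\mathcal N$. Let $\alpha>0$ and $\beta\ge\beta_0$. For almost every $\xi$ with $\|\xi\|\le1$, DA converges at a polynomial rate to a point
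$$
x_\infty\in\operatorname{argmin}\big\{\|x-x_1\|:x\in\operatorname{argmin}f\big\}.
$$

*Proof.* Lemma 5.1 allows us to apply Theorem 4.3(b). By Assumption 3, for every $x$,
$$
f(x(\gamma))+\tfrac\gamma2\|x(\gamma)-x_1\|^2\le f(x)+\tfrac\gamma2\|x-x_1\|^2 .
$$
Letting $\gamma\to0$ shows that $x_\infty$ minimizes $f$. If $x$ is any minimizer, the same inequality gives $\|x(\gamma)-x_1\|\le\|x-x_1\|$. Let $\gamma\to0$ again. ∎

## 6 Dual averaging for matrix factorization

Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$ for symmetric $n\times n$ matrices $A_i$. We run (1) on $U\in\mathbb R^{n\times k}$ with the Frobenius norm. The proofs for this section are in Appendix A.3.

**Lemma 6.1.** Let $f(U)=\ell(\mathcal A(UU^\top))$ with $\ell$ convex and analytic. If $k>\min\{n,m\}$, then Assumption 3 holds.

So Theorem 5.2 applies to these models at any initialization scale. They include networks with quadratic activation and unit output weights that have more neurons than samples.

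Gradient flow lacks this property even with one measurement. Take $A_1=\operatorname{diag}(1,2)$ and $\ell(r)=\frac14(r-1)^2$, and let $U_1$ have nonzero rows $u_1,u_2$. The flow converges to a matrix with rows $\lambda u_1,\lambda^2u_2$. By Lagrange's condition, a nearest solution has rows $u_1/(1+\mu),u_2/(1+2\mu)$. These agree only if $(1+\mu)^2=1+2\mu$, that is, only if $U_1$ is already a solution.

We now turn to the setting of Gunasekar et al. (2017):
$$
f(U)=\tfrac14\|\mathcal A(UU^\top)-y\|^2,\qquad{\rm OPT}=\min\{\|X\|_*:X\succeq0,\ \mathcal A(X)=y\}.
$$
As they do, we assume that the second problem is feasible.

**Theorem 6.2.** Fix any such $\mathcal A$ and $y$, and let $k\ge n$. The following holds for almost every $U_1$ from which gradient flow is bounded. For every $\alpha>0$, every sufficiently large $\beta$, and almost every $\xi$ with $\|\xi\|_F\le1$, DA converges at a polynomial rate to some $U_\infty$. The matrix $X_\infty=U_\infty U_\infty^\top$ satisfies
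$$
\mathcal A(X_\infty)=y,\qquad\sqrt{\|X_\infty\|_*}\le\sqrt{\rm OPT}+2\|U_1\|_F. \tag{3}
$$
If $k>n$, then $U_\infty$ is a global minimizer nearest to $U_1$.

The conjecture of Gunasekar et al. presupposes that the flow converges, so boundedness is no additional hypothesis. It also holds automatically in the main examples.

**Lemma 6.3.** Gradient flow from any $U_1$ of rank $n$ is bounded in each of the following cases.

1. Some linear combination of the $A_i$ is positive definite.
2. The tuple $(A_1,\dots,A_m)$ lies outside a null set that does not depend on $y$ or $U_1$.
3. The problem is rectangular: $U=\binom PQ$ and $\mathcal A(UU^\top)=\mathcal L(PQ^\top)$ for a linear map $\mathcal L$.

The second case covers Gaussian measurements with arbitrary feasible labels. The third covers every rectangular matrix completion problem. There, the identity $\|M\|_*=\min_{PQ^\top=M}\frac12(\|P\|_F^2+\|Q\|_F^2)$ turns (3) into
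$$
\sqrt{\|P_\infty Q_\infty^\top\|_*}\le\min_{\mathcal L(M)=y}\sqrt{\|M\|_*}+\sqrt2\,\|U_1\|_F .
$$

**Remark 6.4.** If the nuclear norm minimizer is unique, compactness shows that the matrix found by DA tends to it as $U_1\to0$. Exact recovery theorems for the convex program (Candès and Recht, 2009; Recht et al., 2010) therefore transfer to DA in this limit. The number of measurements is the same, and no early stopping is needed.

## 7 Conclusion, Limitations and Future Work

Giving equal weight to all gradients changes the solution that a first-order method finds. On analytic functions, DA follows a path of regularized local minimizers. In wide matrix factorization, this path ends at the nearest global minimizer, which gradient flow generally misses.

**Limitations and Future Work.** Our results are asymptotic. The exponent $c$, the constants and the threshold $\beta_0$ depend on the instance and on the initialization, and we give no effective bounds for them. We also require exact gradients after the first step. With persistent additive noise and $1/\sqrt t$ steps, DA fails to converge even for $f\equiv0$, so a different statement would be needed there. Natural next questions are whether Theorem 4.3 extends to minibatch noise under interpolation, and whether (3) holds with $\xi=0$.

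## A Appendix

### A.1 Missing Proofs in Section 4

The facts from real-analytic geometry used here, and the terms *definable* and *prepared*, are given in Appendix A.4.

**Proof of Lemma 4.2.** It suffices to find a null set for each $K$ and take the union. Let $\Sigma$ be the definable set of pairs $(b,\gamma)$ for which $b$ is a critical value of $\Psi_\gamma|_{\mathcal B_K}$. Outside $\Sigma$, the solutions of $\Psi_\gamma(x)=b$ in $\mathcal B_K$ are isolated, so their number is uniformly bounded. Listing them lexicographically gives definable maps $R_j$. By definable choice, write
$$\big(I+\nabla^2f(R_j)/\gamma\big)^{-1}=\sum_i\lambda_{ji}e_{ji}e_{ji}^\top$$
with definable eigenvalues and definable orthonormal eigenvectors.

Apply Lemma A.7 to the following finitely many functions, extended by zero where undefined:

- the indicator of $\Sigma$ and the indicators of the domains of the $R_j$;
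- the coordinates of the $R_j$ and of the $e_{ji}$;
- the eigenvalues $\lambda_{ji}$ and the differences $v_l-v_j$.

For almost every $a$, all of them are prepared on a common set $V\times(0,\bar\gamma)$, with a common $N$. The indicators are constant on this set. By Sard's theorem, the indicator of $\Sigma$ is zero there. Hence the number $J$ of solutions is constant, the $R_j$ are analytic, and implicit differentiation gives the formula for $B_j$.

(i) The maps $R_j$ and $e_{ji}$ are bounded, so they are analytic in $(b,u)$ near $(a,0)$, where $u=\gamma^{1/N}$. Since $\partial=-\frac uN\frac{\partial}{\partial u}$, the bounds follow with $\nu=1/N$.

(iii) The point $R_j$ is critical for $f/\gamma+\frac12\|\cdot-b\|^2$, so $\nabla_bv_j=b-R_j$. For $l\ne j$ this gives $\nabla_b(v_l-v_j)=R_j-R_l\ne0$. The prepared function $v_l-v_j$ is thus not identically zero. It therefore has constant sign and satisfies $\|R_l-R_j\|\le C|v_l-v_j|$. Relabel the branches so that $v_1<\dots<v_J$.

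(ii) Drop the index $j$. We have $\|\nabla_b\lambda_i\|\le C|\lambda_i|$ and $\|D_be_i\|\le C$. Differentiating $\langle h,Bh\rangle=\sum_i\lambda_i\langle e_i,h\rangle^2$ for fixed $h$ gives
$$\|\nabla_b\langle h,Bh\rangle\|\le C\|h\|\sum_i|\lambda_i\langle e_i,h\rangle|.$$
Since $B=I-\nabla_b^2v$, symmetry of third derivatives identifies this gradient with $(D_hB)h$. Hence
$$
\|(D_hB)h\|\le C\|h\|\,\|Bh\|\qquad\text{for all }h\in\mathbb R^d. \tag{4}
$$
Let $r(\sigma)=R(b+\sigma h,\gamma)$ for $\sigma\in[0,1]$. By (4), $\|r''\|\le C\|h\|\|r'\|$. Grönwall's inequality gives $\|r'(\sigma')-r'(\sigma)\|\le(e^{C\|h\|}-1)\|r'(\sigma)\|$. Integrating over $\sigma'$,
$$
\|w-r'(\sigma)\|\le(e^{C\|h\|}-1)\big(\|w\|+\|w-r'(\sigma)\|\big).
$$
Shrink $V$ so that $e^{C\|h\|}-1\le\min\{\frac12,2C\|h\|\}$. Then $\|w-r'(\sigma)\|\le4C\|h\|\|w\|$, which is (ii). ∎

For the rest of this subsection, fix $a=x_1\notin\mathcal N$ and $K$, and consider runs contained in $\mathcal B_K$. All derivatives of $f$ up to order four are bounded there. The step sizes satisfy
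$$
\eta_t\asymp\gamma_t\asymp t^{-1/2},\qquad\frac{s_t}{\gamma_t}=\eta_t,\qquad\frac{\gamma_t}{\gamma_{t+1}}=1+s_t+\epsilon_t,\quad\epsilon_t=O(s_t\eta_t). \tag{5}
$$
The last relation holds because $\gamma_t/\gamma_{t+1}-1$ and $s_t$ both equal $\frac1{2t}+O(t^{-3/2})$.

Choose $0<\delta_0\le1/(2C_0)$ smaller than the radius of $V$. Suppose $x\in\mathcal B_K$, $\gamma<\bar\gamma$ and $\|\nabla\Phi_\gamma(x)\|\le\delta_0$. Then $x=R_j(\Psi_\gamma(x),\gamma)$ for exactly one $j$, which we call the *index* of $(x,\gamma)$. Each of these finitely many conditions is closed, so the index is constant along any path of such pairs.

**Lemma A.1.** Let $0<\rho\le\delta_0$. Suppose $z=\nabla\Phi_\gamma(x)$ and $z'=\nabla\Phi_\gamma(x')$ have norm at most $\rho$, and that $(x,\gamma)$ and $(x',\gamma)$ have indices $j\le l$. Then
$$\Phi_\gamma(x')-\Phi_\gamma(x)\ge-\rho\|x'-x\|.$$

*Proof.* Let $h=z'-z$, $r(\sigma)=R_j(a+z+\sigma h,\gamma)$, $x''=r(1)$ and $w=x''-x$. Since $\nabla\Phi_\gamma(r(\sigma))=z+\sigma h$,
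$$
\Phi_\gamma(x'')-\Phi_\gamma(x)=\Big\langle\frac{z+z'}2,w\Big\rangle+\int_0^1\big(\sigma-\tfrac12\big)\langle h,r'(\sigma)-w\rangle\,d\sigma .
$$
The parallelogram law gives $\|(z+z')/2\|\le\rho-\|h\|^2/(8\rho)$. By Lemma 4.2(ii), the integral has absolute value at most $C_0\|h\|^2\|w\|/4$. Since $\rho\le1/(2C_0)$, we get $\Phi_\gamma(x'')-\Phi_\gamma(x)\ge-\rho\|w\|$. Next, Lemma 4.2(iii) gives
$$
\Phi_\gamma(x')-\Phi_\gamma(x'')=(v_l-v_j)(a+z',\gamma)+\langle z',x'-x''\rangle\ge(C_0^{-1}-\rho)\|x'-x''\|\ge\rho\|x'-x''\|.
$$
Add the two bounds and use $\|w\|\le\|x'-x\|+\|x'-x''\|$. ∎

**Lemma A.2.** Every run in $\mathcal B_K$ satisfies $\sum_ts_t\|z_t\|^2<\infty$.

*Proof.* For large $t$, Proposition 4.1 and the descent inequality give
$$f_{t+1}(x_{t+1})\le f_t(x_{t+1})\le f_t(x_t)-\tfrac12\gamma_ts_t\|z_t\|^2.$$
So $f_t(x_t)$ decreases to a limit $\bar f$, and $f(x_t)\to\bar f$. Put $P_t=(f_{t-1}(x_t)-\bar f)/\gamma_{t-1}\ge0$. Then
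$$
P_{t+1}\le P_t-\tfrac12s_t\|z_t\|^2+(\gamma_t^{-1}-\gamma_{t-1}^{-1})(f(x_t)-\bar f).
$$
Since $\nabla f(x_t)=\gamma_t(z_t+a-x_t)$, Lemma A.6 gives $|f(x_t)-\bar f|\le C\gamma_t^{1+\varepsilon}(1+\|z_t\|^2)$ for large $t$. By (5), the last term above is at most $Cs_t\gamma_t^\varepsilon(1+\|z_t\|^2)$. Hence, eventually,
$$P_{t+1}\le P_t-\tfrac14s_t\|z_t\|^2+Cs_t\gamma_t^\varepsilon.$$
The final term is summable. ∎

The next proof repeatedly raises a level and halves the time spent above it, in the manner of De Giorgi's iteration.

**Lemma A.3.** For every run in $\mathcal B_K$, $z_t\to0$, and the index $j(t)$ of $(x_t,\gamma_t)$ is eventually constant.

*Proof.* Fix $0<\delta\le\delta_0/4$, and consider only large times. If $\|z_t\|\le3\delta$, then by (5) the gradient $\nabla\Phi_\gamma(x)$ changes by $O(\eta_t)$ along the segment from $(x_t,\gamma_t)$ to $(x_{t+1},\gamma_{t+1})$. Therefore
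$$
\|z_t\|\le3\delta\quad\Longrightarrow\quad\|z_{t+1}-z_t\|\le C\eta_t\ \text{ and }\ j(t+1)=j(t). \tag{6}
$$
For $\rho\in[\delta,2\delta]$, the set $\{t:\|z_t\|\le\rho\}$ is infinite, by Lemma A.2 and $\sum s_t=\infty$. A *$\rho$-excursion* is a pair $m<n$ of consecutive elements of this set. It is *high* if $\|z_t\|>3\delta$ for some $t\in(m,n)$. It is *bad* if it is high and $j(n)\ge j(m)$. By (6), an excursion that is not high preserves the index.

We show that no bad $\delta$-excursion $(m_0,n_0)$ has $m_0$ sufficiently large. Let $N_0=n_0-m_0$. Since
$$\delta^2\sum_{m_0<t<n_0}s_t\le\sum_{t>m_0}s_t\|z_t\|^2,$$
we have $N_0/m_0\to0$ as $m_0\to\infty$. In particular, $s_t$ varies by at most a factor of two on $[m_0,n_0]$.

*Freezing the landscape.* Let $(m,n)$ be a bad $\rho$-excursion inside $[m_0,n_0]$. Put $N=n-m$ and $\kappa=N/m_0+\eta_{m_0}$. For $t\in[m,n]$ and $\gamma\in[\gamma_n,\gamma_m]$,
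$$
\|\nabla\Phi_\gamma(x_t)-z_t\|=|\gamma_t/\gamma-1|\,\|z_t+a-x_t\|\le C\kappa(1+\|z_t\|). \tag{7}
$$
Thus $(x_n,\gamma_m)$ has index $j(n)$ and gradient norm at most $\rho+C\kappa\le\delta_0$. Lemma A.1 gives
$$
\Phi_{\gamma_m}(x_n)-\Phi_{\gamma_m}(x_m)\ge-(\rho+C\kappa)\sum_{t=m}^{n-1}s_t\|z_t\|.
$$
On the other hand, $\Phi_{\gamma_m}$ is $C/\gamma_m$-smooth on $\mathcal B_K$, and $s_t/\gamma_m\le\kappa$. Together with (7), this gives
$$
\Phi_{\gamma_m}(x_{t+1})-\Phi_{\gamma_m}(x_t)\le-s_t\|z_t\|\big((1-C\kappa)\|z_t\|-C\kappa\big).
$$
Sum over $t$, compare the two bounds, and divide by $1-C\kappa$. For a constant $C_1$ independent of the excursion and of $\rho$,
$$
\sum_{t=m}^{n-1}s_t\|z_t\|\big(\|z_t\|-\bar\rho\big)\le0,\qquad\bar\rho=\rho+C_1\kappa. \tag{8}
$$

*Halving the length.* Enlarging $C_1$, we may assume $\|z_t\|\ge\rho-C_1\kappa$ for $m\le t<n$. For $t=m$ this follows from (6) and $\|z_{m+1}\|>\rho$. Every term of (8) is then at least $-2s_t\bar\rho C_1\kappa$.

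Set $\rho'=\rho+17C_1\kappa$. Every term with $\|z_t\|>\rho'$ is at least $16s_t\bar\rho C_1\kappa$. Hence the number $N'$ of such terms is at most $N/4$.

Suppose $\rho'\le2\delta$. The interval $[m,n]$ splits into $\rho'$-excursions, at least one of which is high. If all the high ones lowered the index, we would have $j(n)<j(m)$. So one of them is bad, and its length is at most $N'+1\le2N'\le N/2$.

*Iterating.* Start from $(m_0,n_0)$ and $\rho=\delta$, and repeat this step. During the first $1+\lfloor\log_2N_0\rfloor$ rounds, the level stays below
$$
\delta+17C_1\big(2N_0/m_0+\eta_{m_0}(1+\log_2N_0)\big),
$$
which is at most $2\delta$ for large $m_0$. These rounds produce an excursion of length less than one, a contradiction.

Consequently, every late high $\delta$-excursion lowers the index, and the other late $\delta$-excursions preserve it. Only finitely many can be high, so $\limsup\|z_t\|\le3\delta$. Since $\delta$ is arbitrary, $z_t\to0$, and (6) shows that the index is eventually constant. ∎

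For a run with constant index $j$, write $R=R_j$ and $B=B_j$, and define
$$
H_t=\nabla^2\Phi_{\gamma_t}(x_t),\qquad u_t=-H_tz_t+\frac{\nabla f(x_t)}{\gamma_t},\qquad p_t=z_t+\partial R(a+z_t,\gamma_t).
$$
Applying $\partial$ to $R+\nabla f(R)/\gamma=b$ gives $B^{-1}\partial R=-\nabla f(R)/\gamma$. Therefore
$$
u_t=-H_tp_t,\qquad B(a+z_t,\gamma_t)\,u_t=-p_t. \tag{9}
$$

**Lemma A.4.** For every run in $\mathcal B_K$ there is $c\in(0,\nu/2]$ such that $\sum_{i\ge t}s_i\|u_i\|^2=O(t^{-2c})$ and $\|z_t\|=O(t^{-c})$.

*Proof.* Taylor's theorem and (5) give
$$
z_{t+1}-z_t=s_tu_t+O(s_t\eta_t),\qquad H_{t+1}-H_t=s_t\dot H_t+\epsilon_t(H_t-I)+O(s_t\eta_t), \tag{10}
$$
where $\dot H_t=H_t-I-\nabla^3f(x_t)[z_t]/\gamma_t$. In particular, $\|H_t\|=O(1/\gamma_t)$ and $\|H_{t+1}-H_t\|=O(\eta_t)$.

Along the curve $\sigma\mapsto(x_t-\sigma z_t,\gamma_te^{-\sigma})$, the derivatives of $\Psi$ and $\nabla^2\Phi$ at $\sigma=0$ are $u_t$ and $\dot H_t$. Since $\nabla^2\Phi_\gamma(x)=B(\Psi_\gamma(x),\gamma)^{-1}$, we have $\dot H_t=-H_t(D_{u_t}B+\partial B)H_t$. By (4), (9) and Lemma 4.2(i),
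$$
|\langle p_t,\dot H_tp_t\rangle|\le C(\|p_t\|+\gamma_t^\nu)\|u_t\|^2. \tag{11}
$$
Lemma 4.2(i) and (10) also give $d_t:=p_{t+1}-p_t=s_tu_t+O(s_t\gamma_t^\nu(1+\|u_t\|))$. Let $q_t=\langle p_t,H_tp_t\rangle$. By (9),
$$
q_{t+1}-q_t=-2\langle d_t,u_t\rangle+\langle d_t,H_td_t\rangle+\langle p_{t+1},(H_{t+1}-H_t)p_{t+1}\rangle .
$$
We bound the three terms.

- The first is $-2s_t\|u_t\|^2+O(s_t\gamma_t^\nu(1+\|u_t\|^2))$.
- The second is $O(s_t\eta_t(1+\|u_t\|^2))$.
- In the third, replacing $p_{t+1}$ by $p_t$ costs $O(s_t\eta_t(1+\|u_t\|))$. We then use (10), (11) and $|\langle p_t,(H_t-I)p_t\rangle|\le C(1+\|u_t\|)$.

Since $p_t\to0$ by Lemma A.3, we obtain $q_{t+1}\le q_t-s_t\|u_t\|^2+Cs_t\gamma_t^\nu$ for large $t$. So $\tilde q_t=q_t+C\sum_{i\ge t}s_i\gamma_i^\nu=q_t+O(t^{-\nu/2})$ satisfies
$$
\tilde q_{t+1}\le\tilde q_t-s_t\|u_t\|^2. \tag{12}
$$

Suppose $\tilde q_{t_0}<0$ at some large time. For $t\ge t_0$ we then have $|\tilde q_{t_0}|\le|\tilde q_t|\le|q_t|\le\|p_t\|\|u_t\|$. As $p_t\to0$, eventually $\|u_t\|^2\ge8|\tilde q_t|$. By (12), $|\tilde q_t|$ grows at least like $t^2$. This contradicts $|q_t|=O(1/\gamma_t)=O(\sqrt t)$.

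Hence $\tilde q_t\ge0$, and (12) gives $\sum_{i\ge t}s_i\|u_i\|^2\le\tilde q_t$. Moreover, $q_t=\langle u_t,Bu_t\rangle\le C_0\|u_t\|^2$, so
$$\tilde q_{t+1}\le(1-s_t/C_0)\tilde q_t+Cs_tt^{-\nu/2}.$$
Since $s_t\sim1/(2t)$, it follows that $\tilde q_t=O(t^{-2c})$ for all small enough $c>0$. Finally, (10) and Cauchy–Schwarz give $\sum_{i=t}^{2t}\|z_{i+1}-z_i\|=O(t^{-c})$. Sum over dyadic blocks and use $z_t\to0$. ∎

Let $\theta=1/(2C_0+1)$. Let $E_{j,T}$ be the Borel set of points $x_T$ whose orbit under (2) satisfies the following conditions: for all $t\ge T$ it lies in $\mathcal B_K$, has $\|z_t\|\le\delta_0$ and has index $j$; and
$$\sum_{t\ge T}s_t\|u_t\|^2\le\frac\theta{4C_0^2}.$$

**Lemma A.5.** If $B_j$ has a negative eigenvalue, then $E_{j,T}$ is null for all large $T$.

The signature of $B_j$ is constant, because $B_j$ is continuous and invertible on a connected set.

*Proof.* Take two orbits starting at distinct points of $E_{j,T}$. The constants below do not depend on these orbits. Put $w_t=x_t'-x_t$, $h_t=z_t'-z_t$ and $Q_t=\langle w_t,h_t\rangle$. Then $w_{t+1}=w_t-s_th_t$, and Lemma 4.2(i) gives $\|w_t\|\le C_0\|h_t\|$.

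Let $G=\nabla f/\gamma_t$. The map $(x,z)\mapsto G(x-s_tz)-G(x)+s_tDG(x)z$ has derivative $O(s_t^2/\gamma_t)=O(s_t\eta_t)$ on bounded sets. Set $\Lambda=DG(x_t')z_t'-DG(x_t)z_t$. Then
$$
G(x'_{t+1})-G(x_{t+1})=h_t-w_t-s_t\Lambda+O(s_t\eta_t\|h_t\|),\qquad s_t\|\Lambda\|=O(\eta_t\|h_t\|).
$$
Multiply by $\gamma_t/\gamma_{t+1}$ and add $w_{t+1}$. Since $u_t'-u_t=-w_t-\Lambda$, we obtain
$$
h_{t+1}-h_t=s_t(u_t'-u_t)+O(s_t\eta_t\|h_t\|),\qquad\|h_{t+1}-h_t\|=O(\eta_t\|h_t\|).
$$
Apply Lemma 4.2(ii) at both ends of the segment $[a+z_t,a+z_t']$, and use (9). This gives
$$
\langle w_t,u_t'-u_t\rangle\le-\langle h_t,p_t'-p_t\rangle+C_0\|h_t\|\|w_t\|(\|u_t\|+\|u_t'\|).
$$
By Lemma 4.2(i), $p_t'-p_t=h_t+O(\gamma_t^\nu\|h_t\|)$. Write $\omega_t=C_0^2(\|u_t\|^2+\|u_t'\|^2)$. For large $T$, these estimates and Young's inequality yield
$$
Q_{t+1}-Q_t=-s_t\langle h_t,h_{t+1}\rangle+\langle w_t,h_{t+1}-h_t\rangle\le-s_t\|h_t\|^2+s_t\omega_t\|w_t\|^2. \tag{13}
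$$
We also have
$$
-2s_tQ_t\le\|w_{t+1}\|^2-\|w_t\|^2=-2s_tQ_t+s_t^2\|h_t\|^2\le s_t\|h_t\|^2/\theta. \tag{14}
$$
Let $\theta_t=\theta-\sum_{i=T}^{t-1}s_i\omega_i\in[\theta/2,\theta]$. By (13) and (14), the sequence $Q_t+\theta_t\|w_t\|^2$ is non-increasing.

If it were non-positive at time $T$, then $Q_t\le-\frac\theta2\|w_t\|^2$ for all $t\ge T$. By (14), $\|w_{t+1}\|^2\ge(1+\theta s_t)\|w_t\|^2$, which contradicts boundedness. Therefore all distinct $x,x'\in E_{j,T}$ satisfy
$$
\langle x'-x,\nabla\Phi_{\gamma_T}(x')-\nabla\Phi_{\gamma_T}(x)\rangle>-\theta\|x'-x\|^2. \tag{15}
$$

Suppose $E_{j,T}$ has positive measure, and let $x\in E_{j,T}$ be a density point. Every unit vector is a limit of directions $(x'-x)/\|x'-x\|$ with $x'\in E_{j,T}$ and $x'\to x$. So (15) implies $\nabla^2\Phi_{\gamma_T}(x)\succeq-\theta I$. But this Hessian is $B_j^{-1}$, which has an eigenvalue at most $-1/C_0<-\theta$. ∎

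**Proof of Theorem 4.3.** (a) Choose $K$ so that the run lies in $\mathcal B_K$. By Lemma A.3, eventually $x_t=R_j(a+z_t,\gamma_t)$ for one $j$. Put $x(\gamma)=R_j(a,\gamma)$. By Lemma 4.2(i), this curve has a limit $x_\infty$, and
$$\|x_t-x_\infty\|\le C(\|z_t\|+\gamma_t^\nu).$$
Lemma A.4 and the identity $\nabla f(x_t)=\gamma_t(z_t+a-x_t)$ give both rates.

(b) Suppose the run ends on a branch where $B_j$ has a negative eigenvalue. By Lemmas A.3 and A.4, $x_T\in E_{j,T}$ for all large $T$. The map $\xi\mapsto x_2$ is an affine bijection. For $t\ge2$, the map $x_t\mapsto x_{t+1}$ has Jacobian $\eta_t(\eta_{t-1}^{-1}I-\nabla^2f(x_t))$. This is invertible along a stable run, since $\eta_{t-1}^{-1}>\beta$.

Thus $\xi\mapsto x_T$ is a local diffeomorphism at every $\xi$ with a stable run. By Lemma A.5, those $\xi$ with a stable run and $x_T\in E_{j,T}$ form a null set. Take the countable union over $K$, $j$ and large $T$. For every other $\xi$ with a stable run, $B_j\succ0$. ∎

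### A.2 Missing Proofs in Section 5

**Proof of Lemma 5.1.** Assume $\min f=0$, write $a=x_1$, and let $D$ be the distance from $a$ to the limit of the flow. Let $\mathcal D$ be a closed ball around $a$, of radius $K\ge D+2$, that contains the $1$-neighborhood of the flow. Put $L=\max_{\mathcal D}\|\nabla^2f\|_{\rm op}$. By Lemma A.6, there are $\vartheta\in[\frac12,1)$, $M\ge1$ and $\kappa\in(0,1]$ such that
$$M\|\nabla f\|\ge2Kf^\vartheta\quad\text{on }\mathcal D\cap\{f\le\kappa\}.$$
Define
$$
\psi_t(v)=\int_0^v\min\{\gamma_t^{-1},M\sigma^{-\vartheta}\}\,d\sigma,\qquad e_t=\int_0^\infty(M\sigma^{-\vartheta}-\gamma_t^{-1})_+\,d\sigma .
$$
Each $\psi_t$ is concave, $e_t\to0$, and $\psi_{t+1}-\psi_t\le e_t-e_{t+1}$. We use the potential
$$W_t=\tfrac12\|x_t-a\|^2+\psi_t(f(x_t))+e_t.$$

*One step.* Suppose $t\ge2$, $x_t,x_{t+1}\in\mathcal D$, $f(x_t)\le\kappa$, $\gamma_t\le1$ and $\eta_t(1+L)\le2/9$. Put $g=\nabla f(x_t)$, $w=x_t-a$ and $\lambda=\psi_t'(f(x_t))\in[1,1/\gamma_t]$. We claim that
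$$
\langle w+\lambda g,\,g+\gamma_tw\rangle\ge\tfrac\lambda9\|g+\gamma_tw\|^2 .
$$
This is clear if $\lambda=1/\gamma_t$. Otherwise $\lambda\|g\|\ge2K\ge2\|w\|$, and hence $\|g\|\ge2\gamma_t\|w\|$. The left side is then at least
$$(\lambda\|g\|-\|w\|)(\|g\|-\gamma_t\|w\|)\ge\lambda\|g\|^2/4,$$
while $\|g+\gamma_tw\|\le\frac32\|g\|$. This proves the claim.

Concavity of $\psi_t$ and smoothness of $\frac12\|\cdot-a\|^2+\lambda f$ now give
$$
W_{t+1}-W_t\le\Big(-\frac{\eta_t\lambda}9+\frac{\eta_t^2(1+\lambda L)}2\Big)\|g+\gamma_tw\|^2\le0 .
$$
The descent inequality also gives $f_{t+1}(x_{t+1})\le f_t(x_t)$.

*Initial phase.* Choose a time $\tau>0$ at which the point $\bar x$ of the flow satisfies
$$f(\bar x)<\kappa,\qquad\tfrac12\|\bar x-a\|^2+\frac{Mf(\bar x)^{1-\vartheta}}{1-\vartheta}<\tfrac12(D+1)^2.$$
Let $t_0=\lceil\beta\tau\rceil$. As $\beta\to\infty$,
$$\sum_{t<t_0}\eta_t\to\tau,\qquad\sum_{t<t_0}s_t\le\frac{\alpha\sqrt{t_0}}\beta\to0,\qquad\eta_1\to0,\qquad\gamma_{t_0}\to0.$$
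So the first $t_0$ iterates form an Euler scheme for the flow, with vanishing mesh and vanishing total perturbation. By Grönwall's inequality they stay in $\mathcal D$, and $x_{t_0}\to\bar x$ uniformly over $\|\xi\|\le1$. For large $\beta$, we therefore have $W_{t_0}\le\frac12(D+1)^2$ and $f_{t_0}(x_{t_0})\le\kappa$.

*Induction.* Take $\beta$ also so large that $\gamma_{t_0}\le1$, that $\beta\ge\frac92(1+L)$, and that every step from $\mathcal D$ has length at most one. If the two bounds hold at time $t\ge t_0$, then $\|x_t-a\|\le D+1$, so $x_{t+1}\in\mathcal D$. The one-step estimate gives both bounds at time $t+1$. The run thus stays in $\mathcal D$, and it is stable because $\beta\ge L$. ∎

### A.3 Missing Proofs in Section 6

Let $F=\ell\circ\mathcal A$. At a point $U$, put $S=I+2\nabla F(UU^\top)/\gamma$. Direct differentiation gives
$$
\nabla\Phi_\gamma(U)=SU-U_1,\qquad\nabla^2\Phi_\gamma(U)[E,E]=\langle E,SE\rangle+\gamma^{-1}\nabla^2\ell[\zeta,\zeta], \tag{16}
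$$
where $\zeta=\mathcal A(EU^\top+UE^\top)$.

**Proof of Lemma 6.1.** Let $U$ be a local minimizer of $\Phi_\gamma$, for an arbitrary center $U_1$. Fix $u\in\mathbb R^n$. The linear map $v\mapsto\mathcal A(u(Uv)^\top+(Uv)u^\top)$ has rank at most $\min\{n,m\}<k$, so it vanishes at some unit vector $v$. Taking $E=uv^\top$ in (16) gives $\langle u,Su\rangle\ge0$. Hence $S\succeq0$. Using convexity of $F$ and $SU=U_1$, we get for every $U'$
$$
\Phi_\gamma(U')-\Phi_\gamma(U)\ge\tfrac12\langle S,U'U'^\top-UU^\top\rangle-\langle U_1,U'-U\rangle=\tfrac12\langle U'-U,S(U'-U)\rangle\ge0 .\qquad∎
$$

For least squares, write $r=\mathcal A(UU^\top)-y$ and $G=\mathcal A^*(r)$. Then $\nabla f=GU$ and $S=I+G/\gamma$. Let $X^*$ attain ${\rm OPT}$. Since $\|r\|^2=\langle G,UU^\top-X^*\rangle$,
$$
GU=0\ \text{ and }\ G\succeq0\quad\Longrightarrow\quad r=0. \tag{17}
$$

**Proof of Theorem 6.2.** Take $U_1\notin\mathcal N$ of rank $n$, with bounded flow.

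*Step 1: Assumption 2 holds.* By Lemma A.6, the flow $\dot U=-G(\tau)U$ converges to a critical point, and so $G(\tau)\to\bar G$. The flow preserves the rank of $U$.

Suppose $\bar G$ has negative eigenvalues, all at most $-\mu<0$. Let $\Pi$ be the projection onto the span of their eigenvectors. For $u(\tau)=U(\tau)v$, put $\chi=\|\Pi u\|^2-\|(I-\Pi)u\|^2$. Then
$$\dot\chi\ge2\mu\|\Pi u\|^2-2\|G-\bar G\|_{\rm op}\|u\|^2.$$
Once $\|G-\bar G\|_{\rm op}\le\mu/4$, this gives $\dot\chi\ge\mu\chi$ whenever $\chi\ge0$. Since $U$ has rank $n$, we can choose $v$ with $\chi>0$ at such a time. Then $u$ is unbounded, a contradiction. So $\bar G\succeq0$, and by (17) the flow converges to a global minimizer.

*Step 2: $k>n$.* Lemma 6.1 and Theorem 5.2 show that $U_\infty$ is a nearest global minimizer. If $U^*U^{*\top}=X^*$, then
$$\|U_\infty\|_F\le\|U_1\|_F+\|U^*-U_1\|_F\le\sqrt{\rm OPT}+2\|U_1\|_F.$$

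*Step 3: $k=n$.* Lemma 5.1 and Theorem 4.3(b) give a curve $U(\gamma)\to U_\infty$ of critical points of $\Phi_\gamma$ with positive definite Hessian. Passing to the limit, $\nabla f(U_\infty)=0$ and $\nabla^2f(U_\infty)\succeq0$. If $U_\infty$ is invertible, then $G=0$ there. Otherwise the directions $uv^\top$ with $U_\infty v=0$ show that $G\succeq0$. By (17), $\mathcal A(X_\infty)=y$. Since $\nabla f(U(\gamma))=O(\gamma)$, Lemma A.6 gives $\|r\|^2/\gamma\to0$ along the curve.

Write $U=U(\gamma)$. Since $SU=U_1$, the matrix $U$ is invertible. Put
$$M=U^\top SU=U^\top U_1,\qquad Y=U^{-1}X^*U^{-\top}\succeq0,\qquad Z=Y-I.$$
Then $\|M\|_*\le\|U\|_F\|U_1\|_F$, and
$$
\langle M,Z\rangle=\langle S,X^*-UU^\top\rangle={\rm OPT}-\|U\|_F^2-\|r\|^2/\gamma. \tag{18}
$$
We claim that $\langle M,Z\rangle\ge-2\|M\|_*-o(1)$ as $\gamma\to0$. This is clear when $M\succeq0$.

Otherwise, work in an eigenbasis of $M$, with eigenvalues $\mu_1\ge\dots\ge\mu_n=-\mu<0$. Taking $E=U\Gamma$ in (16) gives, for $\Gamma\ne0$,
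$$
\sum_{i,j}\mu_i\Gamma_{ij}^2+\frac1{2\gamma}\big\|\mathcal A\big(U(\Gamma+\Gamma^\top)U^\top\big)\big\|^2>0 .
$$
Antisymmetric choices of $\Gamma$ show that $\mu_i+\mu_j>0$ for $i\ne j$. So $\mu_i>\mu$ for $i<n$.

Now choose $\Gamma_{ij}=\mu_jZ_{ij}/(\mu_i+\mu_j)$, so that $\Gamma+\Gamma^\top=Z$. We obtain
$$
0\le\sum_{i,j}\frac{\mu_i\mu_jZ_{ij}^2}{2(\mu_i+\mu_j)}+\frac{\|r\|^2}{2\gamma}\le-\frac\mu4Z_{nn}^2+\frac1{4\mu}\sum_{i,j<n}\mu_i\mu_jZ_{ij}^2+\frac{\|r\|^2}{2\gamma},
$$
where we dropped the non-positive terms with exactly one index equal to $n$. Since $Y\succeq0$, we have $Z_{ij}^2\le(Y_{ii}+1)(Y_{jj}+1)$. Multiply by $4\mu$, which is bounded, and take square roots:
$$\mu|Z_{nn}|\le\sum_{i<n}\mu_i(Z_{ii}+2)+o(1).$$
Therefore $\langle M,Z\rangle=\sum_{i<n}\mu_iZ_{ii}-\mu Z_{nn}\ge-2\|M\|_*-o(1)$, as claimed.

Combining the claim with (18) and letting $\gamma\to0$ gives $\|U_\infty\|_F^2\le{\rm OPT}+2\|U_\infty\|_F\|U_1\|_F$. This implies (3). ∎

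**Proof of Lemma 6.3.** In the first case $f$ is coercive. For the other two, note that $\|\nabla f\|_F\ge c\sqrt f>0$ implies $\frac d{d\tau}\sqrt f\le-\frac c2\|\dot U\|_F$, and that the flow is stationary where $f=0$. So the flow has finite length over the times at which this gradient inequality holds. It suffices to prove the inequality whenever $\|U\|_F$ is large.

In the second case, the map $(A_1,\dots,A_m,U)\mapsto\mathcal A(UU^\top)$ is a submersion on $\{U\ne0\}$. By the parametric Sard theorem, for almost every $\mathcal A$, zero is a regular value of $U\mapsto\mathcal A(UU^\top)$ on this set. By compactness, there is $c>0$ such that $\|\mathcal A^*(w)\hat U\|_F\ge c\|w\|$ for all $w$, whenever $\|\hat U\|_F=1$ and $\|\mathcal A(\hat U\hat U^\top)\|\le c$. Along the flow, $\mathcal A(UU^\top)$ is bounded. So for large $\|U\|_F$ we may take $\hat U=U/\|U\|_F$ and $w=r$, which gives $\|\nabla f\|_F\ge c\|r\|=2c\sqrt f$.

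In the third case, let $P$ have $n_1$ rows. The flow conserves $P^\top P-Q^\top Q$. Since $U_1$ has full row rank, this matrix has $n_1$ positive eigenvalues. Hence $PP^\top\succeq c^2I$ at all times, for some $c>0$. As $r$ lies in the range of $\mathcal L$,
$$\|\nabla_Qf\|_F=\tfrac12\|\mathcal L^*(r)^\top P\|_F\ge\tfrac c2\|\mathcal L^*(r)\|_F\ge c'\|r\|.\qquad∎$$

### A.4 Additional Helper Lemmas

**Lemma A.6 (Łojasiewicz, 1984).** Let $f$ be real-analytic, $\mathcal D$ compact and $\bar f\in\mathbb R$. There are $C,\kappa>0$ and $\varepsilon\in(0,1]$ such that
$$|f(x)-\bar f|\le C\|\nabla f(x)\|^{1+\varepsilon}$$
for all $x\in\mathcal D$ with $|f(x)-\bar f|\le\kappa$. Moreover, every bounded gradient flow trajectory of $f$ converges to a critical point.

This form of the inequality follows from the usual local one by covering the compact set $\mathcal D\cap\{f=\bar f\}$.

We call a set or map *definable* if it is globally subanalytic. We use the following standard facts (van den Dries and Miller, 1994, 1996).

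- Analytic functions on $\mathbb R^d$ restricted to a ball are definable, and first-order operations preserve definability.
- In a definable family, the discrete members are finite and of uniformly bounded size.
- A definable family of nonempty sets has a definable selection.
- For finitely many definable sets and functions, there is a finite analytic cell decomposition, compatible with the sets, such that each function is analytic on each cell.

We also use the Puiseux theorem with parameters (Pawłucki, 1984). Let $\Omega$ be an open ball, and let $g:\Omega\times(0,\epsilon)\to\mathbb R$ be bounded, analytic and definable. Then there are $N\in\mathbb N$ and a closed subanalytic set of dimension less than $d$ such that, for every $a\in\Omega$ outside this set, $(b,u)\mapsto g(b,u^N)$ extends analytically to a neighborhood of $(a,0)$.

We say that $g$ is *prepared at $a$* if, on some set $V\times(0,\bar\gamma)$ with $V$ a ball around $a$, either $g\equiv0$ or
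$$
g(b,\gamma)=\gamma^{i/N}\,\tilde g(b,\gamma^{1/N}),
$$
where $i\in\mathbb Z$, $N\in\mathbb N$, and $\tilde g$ is analytic and nonzero near $(a,0)$. After shrinking $V$ and $\bar\gamma$, such a function has constant sign and satisfies $\|\nabla_bg\|\le C|g|$. If it is bounded, it is analytic in $(b,\gamma^{1/N})$ near $(a,0)$.

**Lemma A.7.** Every definable $g:\mathbb R^d\times(0,1)\to\mathbb R$ is prepared at almost every $a$.

*Proof.* Take an analytic cell decomposition for $g$ that is compatible with its domain and with $\{|g|\le1\}$. The base cells that are not open form a null set. Over an open base cell, the cell just above $\gamma=0$ has the form $\{0<\gamma<\phi(b)\}$, with $\phi$ positive and continuous.

Cover the base cell by countably many balls $\Omega$ whose closures it contains. For each of them and some $\epsilon>0$, either $g$ or $1/g$ is bounded and analytic on $\Omega\times(0,\epsilon)$. By Pawłucki's theorem, near almost every $a$ this function is a convergent series $\sum_{i\ge0}c_i(b)\gamma^{i/N}$ with analytic coefficients. If the series is not identically zero, its first coefficient that is not identically zero vanishes only on a null set. Outside that set, the function and its reciprocal are both prepared. ∎
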